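# Readout Cones of Weisfeiler-Lehman Embedding for Planar Molecular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weisfeiler-Lehman (WL) embedding with a sum readout maps each molecule to a vector. Ishiguro, Oono and Hayashi measured its power by the dimension of the span of these vectors. We ask what shape the vectors fill inside that span. On unrestricted graphs, and also on trees, they generate a rational polyhedral cone. On planar graphs, we show that the possible shapes are exactly the closed cones generated by computably enumerable sets of integer vectors. Degree three and one label expansion suffice, and the number of atom types depends only on the embedding dimension. The same characterization holds on every fixed surface. Consequently, there is a single two-dimensional embedding for which no algorithm can tell whether a given linear classifier accepts any planar molecule.

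## 1 Introduction

A trained property predictor is often used in reverse. One searches for a molecule with a high score, or for the best trade-off between two predicted properties. The outcome depends on the set of outputs that the model can produce as the molecule varies.

WL embedding [1] is a natural model in which to study this set. It looks up one vector per atom, indexed by the labels of the atom and its neighbors, and the readout adds these vectors. Ishiguro et al. analyzed the model through its *maximum dimensionality*, the largest dimension that the readouts can span. A span allows negative combinations of molecules, so it does not say which trade-offs are attainable. That information lies in the cone generated by the readouts. Which cones occur?

In this study, we answer this question for planar graphs, a class that contains nearly all molecular graphs [2]. Trees, planar graphs and unrestricted graphs have the same maximum dimensionality, and the first and last classes produce only polyhedral cones. One might expect the same of the class between them, especially since an atom's embedding cannot detect cycles. Instead, planar graphs produce every cone whose generators can be listed by a program. Examples include round cones, cones that are not semialgebraic, and wedges of uncomputable slope. All are obtained from one label set by changing only the embedding vectors.

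**Notation.** Graphs are finite and simple, with node labels in $\{1,\dots,K\}$. The *extended label* of a node is $(k,\mathbf m)$, where $k$ is its label and $m_l$ counts its neighbors labeled $l$. As in [1], $\mathcal G_{K,M}$ is the set of graphs in which always $m_l\le M$. We write $\overline{\mathrm{cone}}\,A$ for the closure of the set of nonnegative combinations of $A$. A set is *computably enumerable* (c.e.) if a program can list it. Planar graphs are the graphs of Euler genus zero.

## 2 Related Work

**Realizing Local Statistics.** Linear consistency equations between counts of atomic environments are used in inverse molecular design [3]. On unrestricted graphs, such equations characterize the attainable distributions of tree-like neighborhoods [4]. On graphs of bounded treewidth, the attainable counts are semilinear [5]. Section 3 specializes these known facts to WL embedding.

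**Statistics of Tilings.** The closest results concern the lattice $\mathbb Z^2$. Hochman and Meyerovitch [6] characterized the entropies of tiling systems by a computability condition. Chazottes et al. [7] realized computable convex sets as rational images of *faces* of the set of translation-invariant marginals. Wang and Navascués [8] showed that such marginal sets need not be semialgebraic.

In these works the lattice is given, and passing to a face forbids violations of the tiling rules outright. In our setting the graph is arbitrary, and a violation contributes only a fixed vector. We characterize the images of the entire set of readouts, over a fixed alphabet. Our proof uses the standard simulation of machines by tiles [9]. It also represents a vector by differences of its rounded multiples, a device familiar from Kari's tiles [10].

**Undecidability on Graphs.** Csóka [11] obtained undecidable problems on sparse graphs by prescribing neighborhoods that contain the cycles of a grid. WL labels cannot prescribe cycles. We obtain them from Euler's formula, which is also a standard tool for graph covers on surfaces [12]. Verification of more general graph neural networks is known to be undecidable when the network is the input [13]. In our Corollary 4, the input is a pair of integers.

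## 3 Readout Cone

A *table* $\theta$ assigns a vector $\theta_{k,\mathbf m}\in\mathbb Z^d$ to each extended label. Rational tables reduce to this case by scaling. If $n_{k,\mathbf m}(G)$ counts the nodes with extended label $(k,\mathbf m)$, the readout of WL embedding is

$$
\bar h_\theta(G)=\sum_{k,\mathbf m}n_{k,\mathbf m}(G)\,\theta_{k,\mathbf m}.
$$

We call $n(G)$ the *histogram* of $G$.

**Definition 1.** The *readout cone* of $\theta$ on a graph set $\mathcal G$ is
$$
\mathrm{RC}_{\mathcal G}(\theta)=\overline{\mathrm{cone}}\,\{\bar h_\theta(G)\mid G\in\mathcal G\}.
$$

A linear classifier $w$ *accepts* $G$ if $\langle w,\bar h_\theta(G)\rangle>0$. It accepts some graph of $\mathcal G$ exactly when it is positive somewhere on the readout cone.

### 3.1 Unrestricted Graphs

Counting the edges between two labels from either end gives

$$
\sum_{\mathbf m}m_l\,n_{k,\mathbf m}=\sum_{\mathbf m}m_k\,n_{l,\mathbf m}\qquad(k<l).\tag{1}
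$$

Conversely, let $n$ be a nonnegative integer solution of (1). Take $2n_{k,\mathbf m}$ nodes labeled $k$, each with $m_l$ half-edges aimed at label $l$. The half-edges can be paired consistently, giving a multigraph with edges numbered $1,\dots,E$. Replace each node $v$ by nodes $(v,x)$ for $x\in\mathbb Z_{2E+1}$. Replace the $j$th edge $vv'$ by the edges joining $(v,x)$ to $(v',x+j)$. The result is a simple graph with histogram $2(2E+1)n$.

For $M\ge1$, the $\binom K2$ equations (1) are independent, and stars already span their solution space. Indeed, a star whose center has degree other than one is the only star containing the extended label of that center. These stars and the $\binom{K+1}2$ single edges therefore have independent histograms. Their number is $K(M+1)^K-K^2+\binom{K+1}2$. We obtain the following.

**Proposition 2.** *Let $M\ge1$. The histograms of $\mathcal G_{K,M}$ generate the cone of nonnegative solutions of (1), so every readout cone on $\mathcal G_{K,M}$ is rational polyhedral. On any subset containing all stars, the maximum dimensionality for large $d$ is*
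$$
K(M+1)^K-\binom K2 .
$$

In particular, for $K\ge2$ the upper bound $K(M+1)^K$ in [1] is not quite attained, contrary to what is stated there. Independent node vectors do not remove the relations (1).

### 3.2 Tree-Like Graphs

Fix a treewidth bound and a monadic second-order formula with free set variables. The cardinality vectors of its satisfying assignments form a semilinear set, that is, a finite union of translates of finitely generated monoids [5, Section 7.4]. Having a given extended label is expressible in this logic. Hence readout cones are also rational polyhedral on trees, on outerplanar graphs, and on graphs of any fixed treewidth.

## 4 Analysis

Planar graphs include all stars, so maximum dimensionality cannot distinguish them from the classes above. Their readout cones are subject to one evident restriction: a program can list all planar graphs together with their readouts. Call a cone *enumerable* if it equals $\overline{\mathrm{cone}}\,A$ for a c.e. set $A\subseteq\mathbb Z^d$. Our main result says that there is no other restriction. Its proof is in the Supplementary Material.

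**Theorem 3.** *For every $d\ge1$ and $g\ge0$ there is a number $K_0$ with the following property. Let $K\ge K_0$ and $M\ge1$. Let $\mathcal G\subseteq\mathcal G_{K,M}$ be a decidable set of graphs of Euler genus at most $g$. Suppose that it contains every connected planar member of $\mathcal G_{K,M}$ of maximum degree at most three. Then the readout cones of $d$-dimensional tables on $\mathcal G$ are exactly the enumerable cones in $\mathbb R^d$.*

Degree three is optimal, because graphs of maximum degree two have bounded treewidth. The dependence on $g$ is also necessary when $d\ge2$. For fixed $K$ and $M$, finitely many graphs generate the cone of Proposition 2, and they all embed in one surface.

The graphs that fill the desired cone are hexagonal tubes whose labels record computations. The main task is to keep every *other* graph inside the cone. A single wrong label can invalidate an arbitrarily long computation, and WL embedding can charge only a fixed price for it. We therefore let each computation authorize just one bounded contribution to the readout. It passes an exact rounding remainder to the next computation. These remainders telescope, so each damaged computation causes a bounded error. Euler's formula then bounds the number of damaged computations in terms of the violations that the embedding can see.

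**Corollary 4.** *For a sufficiently large fixed $K$ and any $M\ge1$, the following hold on the planar graphs of $\mathcal G_{K,M}$.*

1. *The closed cone generated by the histograms is not semialgebraic.*
2. *For real $\rho>0$, the wedge $\{(x,y)\mid 0\le y\le\rho x\}$ is a readout cone if and only if $\rho$ is the supremum of a c.e. set of rationals.*
3. *There is one two-dimensional table for which it is undecidable whether a given $w\in\mathbb Z^2$ accepts some graph. No computable function of $w$ bounds the size of the smallest accepted graph.*

*Proof.* The cone $\overline{\mathrm{cone}}\{(1,j,j^2)\mid j\ge1\}$ has a countably infinite set of extreme rays, so it is not semialgebraic. By Theorem 3, it is the closure of a linear image of the histogram cone. Linear images and closures preserve semialgebraicity, which proves the first claim.

The second claim follows from Theorem 3 by taking the slopes of the generators.

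For the third, let $\rho=\sum_{i\in H}4^{-i}$, where $H$ is the halting set, and realize the corresponding wedge. For $p,q>0$, the classifier $(-p,q)$ accepts some graph exactly when $p/q<\rho$. Deciding this would compute $\rho$ and hence $H$. A computable size bound would give a decision procedure by exhaustive search. ∎

By contrast, on unrestricted graphs one finite test set answers this question for all tables and classifiers: take one graph on each extreme ray of the histogram cone.

The many atom types in Theorem 3 can be traded for the iterative label expansion of [1]. Carbon skeletons then suffice.

**Corollary 5.** *For every $d$ there is a number $T$ with the following property. On unlabeled planar graphs of maximum degree at most four, the readout cones of $d$-dimensional WL embedding with $T$ label expansions are exactly the enumerable cones in $\mathbb R^d$.*

## 5 Conclusion

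We determined the cones that the readouts of WL embedding can generate on planar graphs and on every fixed surface. Planarity leaves the maximum dimensionality unchanged, but it replaces polyhedral cones by arbitrary enumerable ones. The result concerns worst-case tables and molecules of unbounded size, and we make no claim that our graphs can be synthesized. We leave open whether Theorem 3 extends to every proper minor-closed class containing the planar graphs, and whether it holds for the additive C-WL embedding of [1] with one expansion.

---

# Supplementary Material

## A Proof of Theorem 3

Readouts on a decidable graph set form a c.e. set, so every readout cone is enumerable. For the converse, we first allow the labels to depend on the cone. Section A.6 removes this dependence.

**Lemma 6.** *Let $A\subseteq\mathbb Z^d$ be a c.e. set spanning $\mathbb R^d$. Put $C=\overline{\mathrm{cone}}\,A$, and let $g\ge0$. There are a finite label set and a table $\theta$, defined on extended labels of all degrees, such that:*

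*(i) $\bar h_\theta(G)\in C$ for every labeled graph $G$ of Euler genus at most $g$.*

*(ii) For every nonzero $a\in A$ there are connected planar graphs $G_r$ with $\bar h_\theta(G_r)/r\to a$. Their degrees are two or three, and no node has two neighbors with the same label.*

Since $A$ spans $\mathbb R^d$, the cone $C$ has nonempty interior. Fix $u\in\mathbb Z^d$ with

$$
u+[-1,1]^d\subseteq C.\tag{2}
$$

### A.1 The Machine

A *step* is a vector $b\in\{-1,0,1\}^d$. A *remainder* is a rational vector $\phi\in[0,1)^d$. Fix an effective binary encoding of remainders.

We use a nondeterministic Turing machine whose tape extends upward and whose head moves at every instruction. It has a start state $q_b$ for each step $b$, and a separate final state $q_f$ with no instructions. Started in $q_b$ on the lowest square, it proceeds as follows.

1. Check that the word below the first blank encodes a remainder $\phi$.
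2. Nondeterministically enumerate some $a\in A$ and choose a rational $\alpha\ge0$.
3. Check that $\phi'=\phi+\alpha a-b$ is a remainder.
4. Leave the code of $\phi'$ followed by a blank, erase the remaining workspace, and enter $q_f$ on the lowest square.

If a check fails, the machine never enters $q_f$. It keeps its own end marker and clears each new square before use, so initial symbols above the first blank have no effect. Thus every completed run satisfies

$$
b-\phi+\phi'\in C.\tag{3}
$$

### A.2 The Labels and the Table

We encode runs by square tiles with colored sides, with time running east. Below, $s$ ranges over tape symbols, $q$ over states, and $b$ over steps.

| Tile | West | East | South | North |
|---|---|---|---|---|
| copy | $s$ | $s$ | $\circ$ | $\circ$ |
| instruction $(q,s)\to(q',s',\uparrow)$ | $(q,s)$ | $s'$ | $\circ$ | $q'{\uparrow}$ |
| instruction $(q,s)\to(q',s',\downarrow)$ | $(q,s)$ | $s'$ | $q'{\downarrow}$ | $\circ$ |
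| arrival from below | $s$ | $(q,s)$ | $q{\uparrow}$ | $\circ$ |
| arrival from above | $s$ | $(q,s)$ | $\circ$ | $q{\downarrow}$ |
| rail | $=$ | $=$ | $\circ$ | $\circ$ |
| corner with step $b$ | $=$ | $=$ | $b$ | $b^*$ |
| restart | $(q_f,s)$ | $(q_b,s)$ | $b^*$ | $b$ |
| post | $s$ | $s$ | $b$ | $b$ |

Rails and corners are called *floor* tiles. A correctly matched row consists entirely of floor tiles or contains none. A correctly matched column between consecutive floor tiles has one of two forms.

* **Above a rail,** it uses only the first five kinds of tile and ends at a rail. If its west side is a configuration with exactly one head, its east side is a successor configuration.
* **Above a corner with step $b$,** it consists of a restart followed by posts, and ends at a corner with step $b$. Both sides carry the same tape and exactly one head, on the lowest square. The state is $q_f$ on the west and $q_b$ on the east.

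Put $\Lambda=24g+1$. A *decorated tile* is a tile together with a *position* in $\mathbb Z_4^2$ and a *lane* in $\mathbb Z_\Lambda$. For decorated tiles $t,t'$, we say:

* $t'$ *fits east of* $t$ if the shared colors match, the position increases by $e_1$, and the lane is unchanged.
* $t'$ *fits north of* $t$ if the shared colors match, the position increases by $e_2$, and the lane increases by one when $t'$ is a floor tile and is unchanged otherwise.

Each decorated tile $t$ gives two node labels, $t^+$ and $t^-$. A node is *valid* if it has exactly three neighbors and one of the following holds.

* Its label is $t^+$ and its neighbors have labels $t^-,t_1^-,t_2^-$, where $t_1$ fits east of $t$ and $t_2$ fits north of $t$.
* Its label is $t^-$ and its neighbors have labels $t^+,t_1^+,t_2^+$, where $t$ fits east of $t_1$ and north of $t_2$.

Validity depends only on the extended label. With $c=57+48g$, define the embedding of a node $v$ by

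$$
\theta(v)=
\begin{cases}
c\,\deg(v)\,u & \text{if } v \text{ is invalid},\\
b & \text{if } v \text{ is valid with label } t^+\text{, where } t \text{ is a corner with step } b \text{ in lane } 0,\\
0 & \text{otherwise}.
\end{cases}
$$

Additional labels can be allowed, since nodes carrying them are simply invalid.

### A.3 Filling the Cone

We prove Lemma 6(ii). Let $a\in A$ be nonzero and put $n=\|a\|_\infty$. Rounding coordinatewise, define

$$
\phi_i=\frac{ia}{n}-\Big\lfloor\frac{ia}{n}\Big\rfloor,\qquad
b_i=\Big\lfloor\frac{(i+1)a}{n}\Big\rfloor-\Big\lfloor\frac{ia}{n}\Big\rfloor .
$$

Each $b_i$ is a step, and $b_i-\phi_i+\phi_{i+1}=a/n$. Hence a run from $q_{b_i}$ turns the code of $\phi_i$ into that of $\phi_{i+1}$, both followed by blanks. Moreover, $\phi_n=\phi_0$ and $\sum_{i<n}b_i=a$.

Choose a multiple $h$ of four exceeding the space used by these $n$ runs. Tile each run in height $h$, including a floor row at the bottom and a corner column on the left. Place the runs side by side and repeat the resulting strip $r$ times horizontally. Stack $\Lambda$ copies of it and glue the top to the bottom. This cylinder admits consistent positions and lanes.

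Replace each tile $t$ by two adjacent nodes labeled $t^-$ and $t^+$. Join its $+$ node to the $-$ nodes of its east and north neighbors. The resulting graph $G_r$ is a connected hexagonal tube and is therefore planar. The neighbors of any node have different positions, hence different labels. The only invalid nodes are the $2\Lambda h$ nodes of degree two at the ends. Thus

$$
\bar h_\theta(G_r)=ra+4\Lambda hc\,u .
$$

Since $h$ does not depend on $r$, this proves (ii).

### A.4 Recovering the Lattice

Now let $G$ be any labeled graph of Euler genus at most $g$. Let $X$ be a component of the subgraph induced on its valid nodes, and put

$$
f=f(X)=\sum_{v\in X}\bigl(3-\deg_X v\bigr).
$$

This is the number of edges from $X$ to invalid nodes.

Every edge of $X$ joins a $+$ node to a $-$ node. Its *type* is the position of the $-$ node minus that of the $+$ node, and lies in $\{0,e_1,e_2\}$. Edges at a common node have different types.

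An edge of type $0$ is called a *brick*, and it carries a decorated tile. For a brick $v$, let $\mathsf Ev$ be the brick reached from its $+$ node along an edge of type $e_1$, if there is one. Define $\mathsf Nv$ likewise using $e_2$. Both maps are partial injections, and they lead to tiles that fit east and north, respectively. Call $v$ *flat* if $\mathsf{NE}v$ and $\mathsf{EN}v$ are both defined and equal.

**Lemma 7.** *At most $28f+24g$ bricks of $X$ are not flat.*

*Proof.* Consider a closed walk of length $2k\le6$ that never backtracks, including where it closes. Start it at a $+$ node, and let $\delta_1,\dots,\delta_{2k}$ be its edge types. Cyclically consecutive types differ. The odd-indexed and even-indexed types have the same sum in $\mathbb Z_4^2$. Since $k\le3$, they form the same multiset.

This is impossible for $k\le2$, because $\delta_1$ is then consecutive to every even-indexed type. For $k=3$, it forces $\delta_{i+3}=\delta_i$. In particular, if the walk leaves the $+$ node of a brick $v$ by type $e_1$ and returns by type $e_2$, its types are

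$$
e_1,\ 0,\ e_2,\ e_1,\ 0,\ e_2 .
$$

If all its nodes have degree three in $X$, its midpoint is the $-$ node of both $\mathsf{NE}v$ and $\mathsf{EN}v$. In that case $v$ is flat.

We may assume that $X$ has an edge. Being connected, it has a cellular embedding of Euler genus $g'\le g$ [14]. Writing $|F|$ for the length of a facial walk, Euler's formula gives

$$
\sum_F\bigl(|F|-6\bigr)=2f+6(g'-2)\le 2f+6g .
$$

A facial walk backtracks only at a node of degree one, so every face shorter than six contains such a node. There are at most $f/2$ of these nodes, and each lies on one face. The short faces therefore contribute at least $-2f$ to the sum. Hence

$$
\sum_{|F|>6}\bigl(|F|-6\bigr)\le4f+6g .
$$

Since $X$ is bipartite, $|F|>6$ implies $|F|\ge8$, and so $|F|\le4(|F|-6)$. The long faces thus cover at most $16f+24g$ nodes.

At most $f$ nodes have degree below three, and each lies on at most two faces. The faces of length at most six through these nodes cover at most $12f$ nodes.

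Every remaining node lies only on faces of length six whose nodes all have degree three. Any two edges at a node of degree three are consecutive on some face. By the first part of the proof, a brick whose $+$ node is among the remaining nodes is flat. ∎

### A.5 Staying Inside the Cone

Let $v$ be a corner brick of $X$, with step $b(v)$. Its *cell* consists of the bricks $\mathsf N^y\mathsf E^xv$, for $x,y\ge0$, that are defined and satisfy two conditions:

* none of $\mathsf Ev,\dots,\mathsf E^xv$ is a corner;
* none of $\mathsf N\mathsf E^xv,\dots,\mathsf N^y\mathsf E^xv$ is a floor brick.

From any brick of the cell, we recover $v$ by moving south to the first floor brick and then west to the first corner, allowing zero moves in each case. Distinct cells are therefore disjoint. Each cell lies in the lane of its corner. Call $v$ *sound* if its whole cell is flat.

To define $\phi(v)$, read the tape symbols on $\mathsf Nv,\mathsf N^2v,\dots$ before the first floor brick, pad them with blanks, and decode the word below the first blank as a remainder. If this fails at any point, put $\phi(v)=0$.

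**Lemma 8.** *If $v$ is sound, there is a least $\ell\ge1$ such that $v'=\mathsf E^\ell v$ is a corner, and*
$$
b(v)-\phi(v)+\phi(v')\in C .
$$

*Proof.* The map $\mathsf E$ is injective and is defined throughout the cell. As $X$ is finite, iterating it from $v$ reaches a corner, at the latest on returning to $v$. This gives $\ell$. Likewise, there is a least $h\ge1$ such that $\mathsf N^hv$ is a floor brick.

We claim that for $0\le y\le h$, the bricks $v_{x,y}=\mathsf N^y\mathsf E^xv$ with $0\le x\le\ell$ exist and satisfy $v_{x+1,y}=\mathsf Ev_{x,y}$ for $x<\ell$. This holds for $y=0$. Suppose that it holds through row $y<h$. Rows $1,\dots,y$ contain no floor tile, because their leftmost tiles are not floor tiles. So the bricks $v_{x,y}$ with $x<\ell$ belong to the cell and are flat. Flatness gives the claim for row $y+1$.

The tiles of these bricks form a correctly matched rectangle, whose only floor rows are the bottom and the top. Its first and last columns stand on corners, and the others stand on rails. By Section A.2, it records a run from $q_{b(v)}$ to $q_f$. The initial tape is read above $v$, and the final tape above $v'$. Now (3) applies. ∎

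Fix a lane $\lambda$. Let $S_\lambda$ be the sum of the steps of its corner bricks, and let $n_\lambda$ be the number of these corners that are not sound. The map $v\mapsto v'$ is injective and preserves lanes. Its domain and its image therefore each omit exactly $n_\lambda$ corners of the lane. Summing over the sound corners of the lane gives

$$
\sum_{v}\bigl(\phi(v)-\phi(v')\bigr)\in[-n_\lambda,n_\lambda]^d .
$$

Each unsound corner contributes a step in $[-1,1]^d$. Lemma 8 now yields

$$
S_\lambda\in C+[-2n_\lambda,2n_\lambda]^d .\tag{4}
$$

Since cells are disjoint, Lemma 7 gives $\sum_\lambda n_\lambda\le28f+24g$. We deduce

$$
\sum_{v\in V(X)}\theta(v)\in C+[-cf,cf]^d\tag{5}
$$

by considering two cases.

**Case $f\ge1$.** Here $n_0\le(28+24g)f$. The left side of (5) is $S_0$ plus the contributions of nodes lying in no brick. There are at most $f$ such nodes, each contributing a vector in $[-1,1]^d$. Thus (4) gives (5), since $c=2(28+24g)+1$.

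**Case $f=0$.** Every node lies in a brick, and $\mathsf N$ is a permutation of the bricks. Sending each corner to the next corner north is then a bijection. It preserves steps and increases the lane by one, so all the sums $S_\lambda$ are equal. Since $\Lambda>24g$, some lane has $n_\lambda=0$. Hence $S_0\in C$, which is (5).

Finally, let $D$ be the sum of the degrees of the invalid nodes of $G$. These nodes contribute $cDu$ to the readout, and $\sum_Xf(X)\le D$. Summing (5) over all components and using (2), we obtain

$$
\bar h_\theta(G)\in C+cD\bigl(u+[-1,1]^d\bigr)\subseteq C .
$$

This proves Lemma 6(i). ∎

### A.6 One Label Set for All Cones

Let $A_1,A_2,\dots$ be an effective enumeration of all c.e. subsets of $\mathbb Z^d$, arranged so that $A_1=A_2=A_3=\mathbb Z^d$. The set

$$
U=\bigl\{\,(a,\ \|a\|_\infty,\ j\|a\|_\infty,\ j^2\|a\|_\infty)\ \bigm|\ j\ge1,\ a\in A_j\,\bigr\}
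$$

is c.e. and spans $\mathbb R^{d+3}$. Apply Lemma 6 to $U$. This gives a number $K_0$ of labels, depending only on $d$ and $g$, and a table $\theta^U$. On every graph set allowed in Theorem 3, the readout cone of $\theta^U$ is $\overline{\mathrm{cone}}\,U$.

Suppose that $A_i$ spans $\mathbb R^d$, and put $C_i=\overline{\mathrm{cone}}\,A_i$. Choose $u_i\in\mathbb Z^d$ with $u_i+[-1,1]^d\subseteq C_i$. Define the integer linear map

$$
\Pi(x,y_0,y_1,y_2)=x+(y_2-2iy_1+i^2y_0)\,u_i .
$$

It sends the element of $U$ indexed by $(j,a)$ to

$$
a+(j-i)^2\|a\|_\infty u_i .
$$

For $j=i$ this is $a$, and for $j\ne i$ it lies in $C_i$ by the choice of $u_i$. Hence $\overline{\mathrm{cone}}\,\Pi(U)=C_i$, and the table $\Pi\theta^U$ has readout cone $C_i$.

It remains to treat a c.e. set $A$ whose span has dimension $r<d$. If $r=0$, use the zero table. Otherwise, choose a basis of the lattice $\mathbb Z^d\cap\operatorname{span}A$, and let $A'\subseteq\mathbb Z^r$ be the set of coordinate vectors of $A$. The set $A'\times\mathbb Z^{d-r}$ is c.e. and spans $\mathbb R^d$, so its cone is a readout cone. Compose its table with the integer map that discards the last $d-r$ coordinates and expands the first $r$ in the chosen basis. The resulting readout cone is $\overline{\mathrm{cone}}\,A$. This proves Theorem 3. ∎

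## B Proof of Corollary 5

Readout cones are enumerable as before. Conversely, let $C\subseteq\mathbb R^d$ be enumerable. Take $g=0$, $K=K_0$ and $M=4$, and let $\theta$ be the table constructed for $C$ in Section A.6. All planar readouts of $\theta$ lie in $C$, and the tubes of Section A.3 already generate $C$.

In an unlabeled graph, call a node a *$1$-tail* if it has degree one. For $k\ge2$, call it a *$k$-tail* if it has degree two and is adjacent to a $(k-1)$-tail. An *anchor* is a node of degree at least three that is adjacent to a $k$-tail for some $k\le K$. Label each anchor by the least such $k$.

Being a $k$-tail is determined by $k$ label expansions. Anchors and their labels are therefore determined by $K+1$ expansions. With $T=K+2$ expansions, each anchor also knows its extended label in the subgraph induced on the anchors. Give it the corresponding vector of $\theta$, and give all other nodes the zero vector.

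The new readout equals the readout of $\theta$ on a labeled planar subgraph, so it lies in $C$. Conversely, take any tube, attach a pendant path of $k$ nodes to each node labeled $k$, and erase the labels. The resulting graph is planar with maximum degree four. Its anchors are exactly the original nodes, with their original labels. Hence every tube readout occurs, and the readout cone is $C$. ∎
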